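# Monotone Convergence and Minimal Depth of Kernel Dependence Networks with Prescribed Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a Kernel Dependence Network (KNet) can achieve when its Gaussian bandwidths are fixed in advance and only its orthonormal weights are learned. Earlier convergence theorems choose the bandwidths after seeing the data. We study the unnormalized Hilbert Schmidt Independence Criterion (HSIC) on $n$ samples at mutual distance at least $\Delta$, under a sign condition on the labels that holds for two classes and for balanced classes. For every schedule $1>\sigma_1\ge\sigma_2\ge\cdots$, we construct weights whose HSIC increases strictly from layer 1 on and converges to the largest limit the schedule permits. This limit is explicit, and it is the global optimum exactly when $\sigma_l\to0$. At a constant bandwidth $\sigma<1$, the same network reaches any fixed proper fraction of its limit within $O(1+\log_+(\sqrt{\log n}/\Delta))$ layers. This order is optimal: when monotonicity is not required, the worst-case depth is $\log_+(\sqrt{\log n}/\Delta)/\log(1/\sigma)+O(1)$. The lower bound holds for all widths and all training methods. The constants depend only on $\sigma$, the number of classes and the fraction.

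## 1 Network Model

Let $x_1,\dots,x_n\in\mathbb R^d$ have labels $y_i\in\{1,\dots,\tau\}$, with $\tau\ge2$ nonempty classes. The dataset is *$\Delta$-separated* if $\|x_i-x_j\|\ge\Delta>0$ for all $i\ne j$. We write $\mathcal S$ for the ordered pairs $(i,j)$ with $y_i=y_j$, and $\mathcal S^c$ for the other pairs. If $p$ is the vector of class proportions, the centered label matrix is $\Gamma_{ij}=\langle e_{y_i}-p,\,e_{y_j}-p\rangle$. It satisfies $\Gamma\succeq0$ and $\Gamma\mathbf 1=0$. The symbol $\odot$ denotes entrywise products and powers, and $\log_+=\max(\log,0)$.

We use the network of Wu, Masoomi, Gretton and Dy [1]. Its activation is the Gaussian feature map

$$\psi(z)=e^{-\|z\|^2/2}\Big(z^{\otimes k}/\sqrt{k!}\Big)_{k\ge0},\qquad \langle\psi(z),\psi(z')\rangle=e^{-\|z-z'\|^2/2}.$$

Starting from $r_{-1,i}=x_i$, layers $l=0,1,\dots$ compute

$$z_{l,i}=W_l^Tr_{l-1,i}/\sigma_l,\qquad r_{l,i}=\psi(z_{l,i}),\qquad W_l^TW_l=I.$$

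Layer 0 is the initial embedding of the data, and a network of depth $L$ ends at layer $L$. The width of a layer is the finite number of columns of $W_l$. Throughout, "weights" satisfy the constraint $W_l^TW_l=I$. If $K_l$ is the Gram matrix of the $r_{l,i}$, the HSIC objective [2] at layer $l$ is $\mathcal H_l=\operatorname{Tr}(\Gamma K_l)$.

The analysis in [1] treats the cross-class entries of $\Gamma$ as negative. We say that the *sign condition* holds if $\Gamma_{ij}\le0$ on $\mathcal S^c$. It holds for two classes and for balanced classes, but fails, for example, when $p=(0.8,0.1,0.1)$. Under this condition,

$$\mathcal H_l=\sum_{\mathcal S^c}|\Gamma_{ij}|\,(1-K_l(i,j))-\sum_{\mathcal S}\Gamma_{ij}\,(1-K_l(i,j)),\tag{1}$$

and the global optimum is $\mathcal H^*=\sum_{\mathcal S}\Gamma_{ij}=\sum_{\mathcal S^c}|\Gamma_{ij}|$.

The main theorem of [1] states that *some* weights and *some* bandwidths make $\mathcal H_l$ increase strictly to $\mathcal H^*$. The strongest later version we know is [3, Thm. 1]. It takes class sums as weights, and states that any accuracy is attainable at any depth greater than one, again with bandwidths chosen for the data. A bandwidth divides the weights, so this freedom removes the scale restriction that $W_l^TW_l=I$ imposes. Neither theorem says which schedules work or how many layers a given schedule needs. We answer both questions.

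## 2 Theoretical Limits under Prescribed Bandwidths

**Notation and Background.** Let $u^*(\sigma)$ be the largest root in $[0,1]$ of

$$u=1-e^{-u/\sigma^2},$$

and let $u^*(0)=1$. This is the survival probability of a branching process with Poisson offspring of mean $\sigma^{-2}$. It is positive exactly when $\sigma<1$. Such fixed points are known for random-weight networks [4, 5], and Liang and Tran-Bach [6] connected them to branching processes. Our first theorem shows that $u^*$ is the exact limit for learned weights, and that the limit can be approached quickly and monotonically. The proof is in App. B.

**Theorem 1.** *Fix $\tau\ge2$, $0<\bar\sigma<1$ and $0<\alpha<u^*(\bar\sigma)$. There is a constant $C=C(\tau,\bar\sigma,\alpha)$ with the following property. Take any $\Delta$-separated dataset satisfying the sign condition, any $\sigma_0>0$, and any positive bandwidths $\bar\sigma\ge\sigma_1\ge\sigma_2\ge\cdots$ with limit $\sigma_\infty$. Then there are weights, with $W_0=I$ and all later widths at most $n$, such that:*

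*I. The objective increases strictly: $\mathcal H_{l+1}>\mathcal H_l$ for all $l\ge1$.*

*II. Its limit is*

$$\lim_{l\to\infty}\mathcal H_l=u^*(\sigma_\infty)\,\mathcal H^*,$$

*and no weights give a larger $\limsup$. Thus $\mathcal H^*$ is attainable in the limit if and only if $\sigma_l\to0$. In that case $\mathcal H^*-\mathcal H_l=e^{-(1-o(1))/\sigma_l^2}\,\mathcal H^*$, whereas all weights satisfy $\mathcal H^*-\mathcal H_l\ge e^{-1/\sigma_l^2}\,\mathcal H^*$ for $l\ge1$.*

*III. For every*

$$l\ \ge\ C\Big(1+\log_+\frac{\sigma_0^2\log n}{\Delta^2}\Big),$$

*we have $\mathcal H_l\ge\alpha\mathcal H^*$, each class is mapped to a single point, and $W_l$ has at most $\tau$ columns. Moreover, $W_l$ globally maximizes $\mathcal H_l$ given the earlier layers.*

The threshold 1 cannot be raised. If $\sigma_l\ge1$ for all $l\ge1$, then $\mathcal H_l\to0$ for all weights, by Lemma 2.

The difficulty is to have I and III together. As in [3], we first make the samples distinguishable and then average within classes. The first step can destroy label information that the kernel already shows, which lowers HSIC. Our construction therefore carries a small copy of an earlier representation through the layers and adjusts its strength so that HSIC never falls.

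**On Depth.** For a given schedule and $\tau$, let $L_\alpha(n,\Delta)$ be the least $L$ with the following property: every $\Delta$-separated dataset of at most $n$ samples, in any dimension and satisfying the sign condition, admits weights with $\mathcal H_L\ge\alpha\mathcal H^*$. Monotonicity is not required here. We determine this depth up to an additive constant, with the proof in App. C.

**Theorem 2.** *Fix $\tau,\bar\sigma,\alpha$ as in Theorem 1. There is a constant $C=C(\tau,\bar\sigma,\alpha)$ such that, for all $n\ge\tau$, all $\Delta>0$ and every schedule with $\sigma_l\le\bar\sigma$ for $l\ge1$,*

$$|L_\alpha(n,\Delta)-L^\circ|\le C,\qquad L^\circ=\min\Big\{L\ge0:\ \sigma_0\sigma_1\cdots\sigma_L\le\frac{\Delta}{\sqrt{\log n}}\Big\}.$$

*In particular, if every bandwidth equals $\sigma=\bar\sigma$, then*

$$L_\alpha(n,\Delta)=\frac{\log_+(\sqrt{\log n}/\Delta)}{\log(1/\sigma)}+O(1).$$

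Hence the depth in Theorem 1 has the optimal order at constant bandwidth.

A Lipschitz estimate explains the dependence on $\Delta$, but not the factor $\sqrt{\log n}$. That factor comes from the next theorem, proved in App. D. Define

$$T_L=\frac{\Delta^2}{\sigma_0^2\sigma_1^2\cdots\sigma_L^2},\qquad U_L=T_0+\dots+T_L.$$

**Theorem 3.** *Let $n$ be a positive multiple of $\tau$ and let $\Delta>0$. There is a balanced $\Delta$-separated dataset of $n$ samples, in dimension $\lceil16\log n\rceil$, on which all depths, bandwidths, widths and weights satisfy*

$$\frac{\mathcal H_L}{\mathcal H^*}\ \le\ \min\Big\{2T_L,\ \ \frac{2\tau}{\sqrt n}+12\exp\Big(-\frac{\log n}{16(1+U_L)}\Big)\Big\}.$$

The closest depth estimates concern the label-independent kernels of random networks. Agarwal, Awasthi and Kale [7] make such a kernel well conditioned at a depth logarithmic in $n$ and in the inverse separation, and [6] gives upper and lower bounds for a related spectral notion of memorization. Those lower bounds do not constrain learned weights. Theorem 3 does, even when all layers are trained jointly.

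Its proof approximates the network by a polynomial of low degree, an established route to depth lower bounds (see, e.g., [8]). The point here is to obtain degree $O(1+U_L)$ at fixed accuracy, with no extra factor per layer. We do so by extending the network holomorphically and applying a summation method of Babenko [9].

**On General Labels and the Initial Value.** Theorem 1 cannot also promise $\mathcal H_1>\mathcal H_0$. For two distant points on a line, $\mathcal H_0$ is arbitrarily close to $\mathcal H^*$, while $\mathcal H_1\le(1-e^{-1/\sigma_1^2})\mathcal H^*$. The next statement recovers this first step by making $\sigma_1$ small, so it contains the theorem of [1]. It also drops the sign condition, but gives no depth bound. Let $\mathcal H^{\sup}$ be the supremum of $\operatorname{Tr}(\Gamma K)$ over Gaussian kernel matrices of all Euclidean representations of the samples. Under the sign condition it equals $\mathcal H^*$. The proof is in App. E.

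**Proposition 4.** *Assume only that equal samples have equal labels. For every $\sigma_0>0$ and every schedule $1>\sigma_1\ge\sigma_2\ge\cdots\to0$, there are weights with $\mathcal H_1<\mathcal H_2<\cdots\to\mathcal H^{\sup}$. Given any number $h_0<\mathcal H^{\sup}$, one can also have $\mathcal H_1>h_0$, provided $\sigma_1$ is small enough in terms of the data, $\sigma_0$ and $h_0$.*

## 3 Consequences and Limitations

**Bandwidth.** Moderate bandwidths lose little. A constant bandwidth $1/\sqrt2$ gives the limit $0.797\,\mathcal H^*$, and $1/2$ gives $0.980\,\mathcal H^*$, to three decimals. These values are the same for all datasets covered by Theorem 1, including randomly labeled ones.

**Width.** Our early layers may have width $n$. The following bound, proved in App. E, shows that a nearly linear width is needed for the optimal depth.

**Proposition 5.** *Let $x_i=2\sigma_0\,i\in\mathbb R$ for $i=1,\dots,n$, with any balanced labels. If $W_1$ has $q$ columns, then $\mathcal H_L/\mathcal H^*\le4q/(n\,\sigma_1^2\cdots\sigma_L^2)$ for all $L\ge1$.*

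At a constant bandwidth $\sigma<1$, reaching $\alpha\mathcal H^*$ on these data at depth $L^\circ+O(1)$ therefore needs $q=\Omega(n/\log n)$. Using orthonormalized class sums at every hidden layer needs depth $\Omega(\log n)$, while Theorem 1 needs $O(\log\log n)$.

**Scope.** The results concern the unnormalized training objective with exact feature maps. They say nothing about test error. The early layers of our constructions need not maximize their own objectives, and we make no claim about the spectral solver of [1]. We leave open whether one network can be monotone at every layer and also have depth $L^\circ+O(1)$.

## Appendix A: Four Lemmas

Write $t_l=\sigma_l^{-2}$, and let $G_l$ be the Gram matrix of the $z_{l,i}$. For $G\succeq0$ define

$$\mathcal K(G)_{ij}=\exp\big(G_{ij}-\tfrac12G_{ii}-\tfrac12G_{jj}\big),\qquad h(G)=\operatorname{Tr}(\Gamma\mathcal K(G)).$$

Then $K_l=\mathcal K(G_l)$ and $\mathcal H_l=h(G_l)$. We use the Schur product theorem and the positive definiteness of Gaussian kernel matrices on distinct points. Every construction takes $W_0=I$. For $\Delta$-separated data, Gershgorin's theorem then gives

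$$K_0^{\odot k}\succeq\tfrac12I\qquad\text{whenever } k\ge2\sigma_0^2\Delta^{-2}\log(2n),\tag{2}$$

because the off-diagonal entries are at most $1/(2n)$.

The first lemma lets us design Gram matrices instead of weights. It combines the factorization of [10] with the standard dilation of a contraction to an isometry.

**Lemma 1.** *Let $l\ge1$. All weights satisfy $0\preceq G_l\preceq t_lK_{l-1}$. Conversely, every $G$ with $0\preceq G\preceq t_lK_{l-1}$ equals $G_l$ for some $W_l$ with $n$ orthonormal columns.*

*Proof.* Let $R$ be the operator with rows $r_{l-1,i}$, so that $K:=K_{l-1}=RR^T$. The first claim follows from $G_l=t_lRW_lW_l^TR^T$.

For the converse, put $Z=(G/t_l)^{1/2}$ and $B=R^TK^+Z$, where $K^+$ is the pseudoinverse. Since $ZZ^T\preceq K$, we have $RB=Z$ and $B^TB=Z^TK^+Z\preceq I$. The feature space is infinite-dimensional, so there is $N$ with $n$ orthonormal columns and $RN=0$. Then $B^TN=0$. Hence $W_l=B+N(I-B^TB)^{1/2}$ satisfies $W_l^TW_l=I$ and $RW_l=Z$. ∎

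We call such a $G$ *feasible* at layer $l$.

Put $f_l(u)=1-e^{-t_lu}$. This function is increasing and strictly concave, with $f_l(0)=0$ and $f_l'(0)=t_l$. Therefore

$$0<u<u^*(\sigma_l)\ \Longrightarrow\ u<f_l(u)<u^*(\sigma_l),\tag{3}$$

and the iterates of $f_l$ from any point of $(0,1]$ converge to $u^*(\sigma_l)$. For $0<\sigma<1$ we have $\sigma^{-2}=-\log(1-u^*)/u^*$, so $u^*$ is continuous and decreasing on $[0,1)$.

For a schedule as in Theorem 1, any $k$ and any $u\in(0,1]$, it follows that

$$f_l\circ\dots\circ f_{k+1}(u)\longrightarrow u^*(\sigma_\infty)\qquad(l\to\infty).\tag{4}$$

Indeed, comparison with the iterates of a fixed $f_j$ gives $\liminf\ge u^*(\sigma_j)$ for every $j\ge1$. Comparison with the limiting map, or with the constant 1 if $\sigma_\infty=0$, gives $\limsup\le u^*(\sigma_\infty)$.

**Lemma 2.** *For all weights and all $l\ge1$,*

$$1-K_l(i,j)\le f_l\big(1-K_{l-1}(i,j)\big)\le t_l\big(1-K_{l-1}(i,j)\big).$$

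*The first inequality is an equality if the range of $W_l$ contains every $r_{l-1,i}$. Under the sign condition, $0\le\mathcal H_l\le f_l\circ\dots\circ f_1(1)\,\mathcal H^*$.*

*Proof.* The features are unit vectors, so $\frac12\|z_{l,i}-z_{l,j}\|^2\le t_l(1-K_{l-1}(i,j))$, with equality in the stated case. This gives the entrywise bounds. Iterating and using (1) gives the upper bound on $\mathcal H_l$. The lower bound holds because $\Gamma,K_l\succeq0$. ∎

**Lemma 3.** *Let $G,G'\succeq0$ have constant diagonals $a$ and $a'$. Then:*

*I. $\mathcal K(G)\succeq e^{-a}\big(G+\frac12G^{\odot2}\big)$.*

*II. If $G'\succeq\theta G$ with $\theta\ge1$, then $h(G')\ge\theta e^{a-a'}h(G)$.*

*Proof.* We have $\mathcal K(G)=e^{-a}\sum_{k\ge0}G^{\odot k}/k!$, and every term is positive semidefinite. This proves I. For II, the term $k=0$ contributes nothing to $h$ because $\Gamma\mathbf 1=0$. For $k\ge1$ we have $G'^{\odot k}\succeq\theta^kG^{\odot k}\succeq\theta G^{\odot k}$. ∎

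Both depth constructions aim at the same diagonal Gram matrix $D$. Set

$$t=\bar\sigma^{-2},\qquad \gamma=\min\Big\{\frac18,\frac{\log t}{16}\Big\},\qquad \eta=\frac{\gamma^4}{11\tau^2},$$

$$\delta_c=\gamma\Big(1+\frac{c\gamma}{\tau}\Big)\quad(c=1,\dots,\tau),\qquad D=\operatorname{Diag}(\delta_{y_1},\dots,\delta_{y_n}).$$

Note that $\gamma<\delta_c\le\gamma e^\gamma\le2\gamma$.

**Lemma 4.** *Assume the sign condition and $\sigma_k\le\bar\sigma$ for all $k\ge1$. Suppose $G_l=D$. For $k>l$, let $W_k$ be an orthonormal basis of the span of the class means of the $r_{k-1,i}$. Then:*

*I. $h(D)\ge h(\gamma I)+\eta\mathcal H^*$.*

*II. For $k\ge l$ we have $\mathcal H_k=\sum_{\mathcal S^c}|\Gamma_{ij}|\,u^{(k)}_{y_iy_j}$. Here, for $c\neq c'$, $\eta\le u^{(l)}_{cc'}<u^*(\bar\sigma)$ and $u^{(k+1)}_{cc'}=f_{k+1}(u^{(k)}_{cc'})$.*

*III. Each class is a single point for $k\ge l+1$, and $W_k$ globally maximizes $\mathcal H_k$ for $k\ge l+2$. For $\alpha<u^*(\bar\sigma)$, there is $J=J(\tau,\bar\sigma,\alpha)$ such that $\mathcal H_k\ge\alpha\mathcal H^*$ for $k\ge l+J$.*

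These $W_k$ are the orthonormalized form of the weights in [3].

*Proof.* Put $\kappa_c=e^{-\delta_c/2}$. Then

$$K_l(i,j)=\kappa_{y_i}\kappa_{y_j}+\mathbb 1\{i=j\}(1-\kappa_{y_i}^2).$$

For $c\ne c'$, the mean value theorem gives $|\kappa_c-\kappa_{c'}|\ge e^{-\gamma}\gamma^2/(2\tau)$. Since $8e^{1/4}<11$, we get $\frac12(\kappa_c-\kappa_{c'})^2\ge\eta$. Using $\Gamma\mathbf 1=0$,

$$h(D)=\tfrac12\sum_{\mathcal S^c}|\Gamma_{ij}|(\kappa_{y_i}-\kappa_{y_j})^2+\sum_i\Gamma_{ii}(1-e^{-\delta_{y_i}})\ge\eta\mathcal H^*+(1-e^{-\gamma})\operatorname{Tr}\Gamma.$$

The last term is $h(\gamma I)$, which proves I.

Let $\mu_c$ be the mean of the $r_{l,i}$ in class $c$, and let $n_c$ be the class size. The formula for $K_l$ shows that $\langle r_{l,i},\mu_c\rangle$ depends on $i$ only through $y_i$. Projection onto the span of the means therefore sends $r_{l,i}$ to $\mu_{y_i}$. For $c\ne c'$ put

$$u^{(l)}_{cc'}=\tfrac12\|\mu_c-\mu_{c'}\|^2=\tfrac12\Big[(\kappa_c-\kappa_{c'})^2+\frac{1-\kappa_c^2}{n_c}+\frac{1-\kappa_{c'}^2}{n_{c'}}\Big].$$

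Then

$$\eta\le u^{(l)}_{cc'}\le1-\kappa_c\kappa_{c'}\le1-e^{-2\gamma}\le1-1/t<u^*(\bar\sigma).$$

The last inequality holds because $1-e^{-t(1-1/t)}>1-1/t$.

As $\Gamma$ is constant on class blocks,

$$\mathcal H_l=\sum_{i,j}\Gamma_{ij}\langle\mu_{y_i},\mu_{y_j}\rangle=\sum_{\mathcal S^c}|\Gamma_{ij}|\,u^{(l)}_{y_iy_j}.$$

Layer $l+1$ has $K_{l+1}=1$ on $\mathcal S$ and $1-K_{l+1}(i,j)=f_{l+1}(u^{(l)}_{y_iy_j})$ on $\mathcal S^c$. From then on the features equal their class means, so the equality case of Lemma 2 applies. With (1), this proves II.

For $k\ge l+2$, every choice of $W_k$ keeps $K_k=1$ on $\mathcal S$. Our choice maximizes each remaining term of (1), by Lemma 2. Finally, $u^{(k)}_{cc'}$ is at least the $(k-l)$-th iterate of $u\mapsto1-e^{-tu}$ started at $\eta$. These iterates increase to $u^*(\bar\sigma)>\alpha$, which gives $J$. ∎

## Appendix B: Proof of Theorem 1

We reach $D$ in three stages, increasing $h$ strictly at every step. Put

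$$b=\eta/4,\qquad \varepsilon=b(1-e^{-\gamma}).$$

We will use $t_l\ge e^{16\gamma}$ for $l\ge1$, together with $3b\le\gamma\le1/8$ and $e^{2\gamma}b+\varepsilon\le2b$.

**Stage 1: sharpening the kernel.** Consider polynomials $A(x)=\sum_{k\ge1}c_kx^k$ with $c_k\ge0$. The matrix $A[K_0]=\sum_kc_kK_0^{\odot k}$ has constant diagonal $|A|:=A(1)$. Write $h(A)$ for $h(A[K_0])$. If $A\ne0$, then $A[K_0]\succ0$, and so $h(A)>0$ by Lemma 3.I. Inequalities and maxima ($\vee$) between polynomials are taken coefficientwise.

Suppose $G_l=A[K_0]$ with $|A|\le2b$. By Lemmas 1 and 3.I,

$$A'\le e^{3\gamma}\big(A+\tfrac12A^2\big)\ \Longrightarrow\ A'[K_0]\text{ is feasible at layer }l+1.\tag{5}$$

Define monomials $B_l$, starting from $B_1=\varepsilon x$. If $B_l=cx^m$, let

$$B_{l+1}=\begin{cases}\min\{e^\gamma c,\varepsilon\}\,x^m&\text{if }c<\varepsilon,\\[2pt] \tfrac12\varepsilon^2x^{2m}&\text{if }c=\varepsilon.\end{cases}$$

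Thus $|B_l|\le\varepsilon$ and $B_{l+1}\le e^\gamma(B_l+\frac12B_l^2)$. Passing from $\varepsilon x^m$ to $\varepsilon x^{2m}$ takes $1+\lceil\gamma^{-1}\log(2/\varepsilon)\rceil$ steps. Let $N$ be the first index with

$$B_N=\varepsilon x^m\quad\text{and}\quad m\ge\sigma_0^2\Delta^{-2}\log(2n).$$

Then $N\le C_1(1+\log_+(\sigma_0^2\Delta^{-2}\log n))$, where $C_1$ depends only on $\tau$ and $\bar\sigma$.

We construct layers $G_l=A_l[K_0]$ for $1\le l\le N$, along with auxiliary polynomials $M_l$. The polynomial $M_l$ is the stored earlier representation. We maintain

$$B_l\le A_l,\quad |A_l|\le2b,\quad M_l\le e^\gamma A_l,\quad |M_l|\le b,\quad h(A_l)<e^\gamma h(M_l).\tag{6}$$

The choice $A_1=M_1=B_1$ is feasible and satisfies (6). Given (6) at layer $l$, consider the candidates

$$A^\beta=(\beta M_l)\vee B_{l+1},\qquad \beta_-\le\beta\le\beta_+,\qquad \beta_-=e^{-\gamma},\ \ \beta_+=e^{2\gamma}.$$

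Each is feasible by (5), since $\beta M_l\le e^{3\gamma}A_l$ and $B_{l+1}\le e^\gamma(A_l+\frac12A_l^2)$. Each also satisfies $B_{l+1}\le A^\beta$ and $|A^\beta|\le e^{2\gamma}b+\varepsilon\le2b$. Lemma 3.II gives

$$h(A^{\beta_+})\ge e^{2\gamma-2b}h(M_l)\ge e^\gamma h(M_l)>h(A_l).\tag{7}$$

There are two cases.

- If $h(A^{\beta_-})>h(A_l)$, set $A_{l+1}=M_{l+1}=A^{\beta_-}$. Then $|M_{l+1}|\le e^{-\gamma}b+\varepsilon=b$. The third and fifth conditions in (6) hold because $M_{l+1}=A_{l+1}$ and $h(A_{l+1})>0$.
- Otherwise, (7) and the intermediate value theorem give $\beta$ with $h(A_l)<h(A^\beta)<e^\gamma h(M_l)$. Set $A_{l+1}=A^\beta$ and $M_{l+1}=M_l$. Since $\beta\ge e^{-\gamma}$, we have $M_{l+1}\le e^\gamma A_{l+1}$.

In both cases (6) holds at layer $l+1$, and $\mathcal H_{l+1}>\mathcal H_l$.

**Stage 2: growing an identity component.** Let $a\le2b$ be the diagonal value of $G_N$. Since $A_N^2\ge\varepsilon^2x^{2m}$, Lemma 3.I and (2) give

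$$K_N\succeq e^{-a}(G_N+w_0I),\qquad w_0=\varepsilon^2/4<\gamma.$$

For $0\le w\le\gamma$, put $G(w)=e^{2w}G_N+wI$. Its diagonal value $a(w)=e^{2w}a+w$ satisfies $a(w)\le3b+\gamma\le2\gamma$, and its derivative is at most $1+6b<2$.

The function $we^{-2w}$ increases on $[0,\gamma]$. So for $0\le w<w'\le\gamma$,

$$G(w')\succeq e^{2(w'-w)}G(w),\qquad\text{and, if }w>0,\qquad G(w')\preceq\frac{w'}{w}\,G(w).\tag{8}$$

As $a(w')-a(w)<2(w'-w)$, the first inequality and Lemma 3.II show that $h(G(w))$ is strictly increasing.

Use $G(w_0),G(w_1),\dots$ as the next layers, where $w_{j+1}=\min\{e^\gamma w_j,\gamma\}$, and stop on reaching $G(\gamma)$. The number of these layers depends only on $\tau$ and $\bar\sigma$. They are feasible because

$$G(w_0)\preceq e^{2w_0+a}K_N\preceq e^{3\gamma}K_N,\qquad G(w_{j+1})\preceq e^\gamma G(w_j)\preceq e^{3\gamma}\mathcal K(G(w_j)),$$

where the second chain uses (8) and Lemma 3.I. Since $G(0)=G_N$, the objective increases strictly throughout.

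**Stage 3: writing in the labels.** We have $t\,\mathcal K(G(\gamma))\succeq te^{-2\gamma}\gamma I\succeq D$, so $D$ is feasible at the next layer. To compare objectives, write

$$\mathcal K(G(\gamma))=\mathcal K(e^{2\gamma}G_N)\odot\mathcal K(\gamma I).$$

The matrix $e^{2\gamma}G_N$ has nonnegative entries and diagonal at most $3b$. Hence the first factor has entries in $[1-3b,1]$, and the entries of $\mathcal K(\gamma I)-\mathcal K(G(\gamma))$ lie in $[0,3b]$. By (1) and Lemma 4.I,

$$h(G(\gamma))\le h(\gamma I)+3b\,\mathcal H^*<h(\gamma I)+\eta\,\mathcal H^*\le h(D).$$

**Conclusion.** Continue with the weights of Lemma 4. Each $u^{(k)}_{cc'}$ starts in $(0,u^*(\bar\sigma))$, and $u^*(\sigma_k)$ is nondecreasing in $k$ and at least $u^*(\bar\sigma)$. By (3), each of these sequences increases strictly. This proves part I.

By (4), each sequence converges to $u^*(\sigma_\infty)$. Lemma 2 and (4) bound the $\limsup$ for all weights by $u^*(\sigma_\infty)\mathcal H^*$. Lemma 2 also gives $\mathcal H_l\le f_l(1)\mathcal H^*$, which is the stated lower bound on the gap. For our weights and large $l$,

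$$\mathcal H^*-\mathcal H_l=\sum_{\mathcal S^c}|\Gamma_{ij}|\exp\big(-t_l\,u^{(l-1)}_{y_iy_j}\big),$$

and every $u^{(l-1)}_{cc'}$ tends to 1 when $\sigma_l\to0$. This proves part II.

Part III follows from the bound on $N$, the bounded length of Stages 2 and 3, and Lemma 4.III. ∎

## Appendix C: Proof of Theorem 2

Both directions use $T_{l+1}\ge tT_l$ for $l\ge0$.

**Upper bound.** Begin with $G_l=t_lK_{l-1}$. Then $K_l=g_l(K_0)$ entrywise, where

$$g_0(x)=x,\qquad g_l=\exp\big(t_l(g_{l-1}-1)\big).$$

As in [6], $g_l$ is the generating function of a nonnegative integer random variable $Z_l$. Thus $K_l=\mathbb E\,K_0^{\odot Z_l}$. Differentiating at 1 gives

$$\mathbb EZ_l=t_1\cdots t_l,\qquad \mathbb EZ_l^2=(\mathbb EZ_l)^2+t_l\,\mathbb EZ_{l-1}^2.$$

The ratio $\nu_l=\mathbb EZ_l^2/(\mathbb EZ_l)^2$ satisfies $\nu_0=1$ and $\nu_l=1+\nu_{l-1}/t_l$. Hence $\nu_l\le t/(t-1)$, and the Paley–Zygmund inequality gives

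$$\mathbb P\big(Z_l\ge\tfrac12\mathbb EZ_l\big)\ge\frac1{4\nu_l}\ge\frac{t-1}{4t}.$$

Take $l=L^\circ+\lceil\log8/\log t\rceil$. Then $\Delta^2\sigma_0^{-2}\,\mathbb EZ_l=T_l\ge8\log n\ge4\log(2n)$. So (2) applies to $k=Z_l$ on the event above, and

$$t_{l+1}K_l\succeq\frac{t-1}{8}I\succeq\frac{\log t}{8}I\succeq2\gamma I\succeq D.$$

Set $G_{l+1}=D$ and apply Lemma 4.III. This gives $L_\alpha(n,\Delta)\le l+1+J\le L^\circ+C$. The same argument covers datasets with fewer than $n$ samples.

**Lower bound.** Let $n'=\tau\lfloor n/\tau\rfloor$. Then $n'\ge\max\{2,n/2\}$, so $\log n\le2\log n'$. Suppose some network has $\mathcal H_L\ge\alpha\mathcal H^*$ on the dataset of Theorem 3 with $n'$ samples. We claim that $T_L\ge c\log n$ for some $c=c(\tau,\bar\sigma,\alpha)>0$.

The first bound in Theorem 3 gives $T_L\ge\alpha/2$. This proves the claim when $n'<(4\tau/\alpha)^2$. Otherwise $2\tau/\sqrt{n'}\le\alpha/2$, and the second bound gives

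$$\frac{\log n'}{16\log(24/\alpha)}\le1+U_L\le\Big(\frac2\alpha+\frac t{t-1}\Big)T_L.$$

The claim follows. Hence $T_{L+j}\ge\log n$ once $ct^j\ge1$, and so $L^\circ\le L+C$. ∎

## Appendix D: Proof of Theorem 3

**Lemma 5.** *Let $\phi$ be the output map of any network of depth $L$, and let $m\ge1$ be an integer. There is a polynomial map $Q$ of degree less than $m$, with values in the last feature space, such that*

$$\|\phi(\Delta v)-Q(v)\|^2\le3\exp\Big(-\frac m{1+U_L}\Big)\qquad\text{for all unit vectors }v\in\mathbb R^d.$$

*Proof.* Regard $v$ as the input. This replaces $t_0$ by $T_0$, and we use that convention within this proof. Every layer now receives a unit vector.

*Step 1: a holomorphic extension.* Complexify all spaces, and let $[\cdot,\cdot]$ be the complex bilinear extension of the inner product. With $P_l=I-W_lW_l^T$, define

$$F_l(\xi)=\exp\Big(\frac{t_l}2\big([P_l\xi,P_l\xi]-1\big)\Big)\Big(\frac{(\sqrt{t_l}\,W_l^T\xi)^{\otimes k}}{\sqrt{k!}}\Big)_{k\ge0}.$$

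The series converges uniformly on bounded sets, so $F_l$ is entire. For a real unit vector $\xi$ we have $[P_l\xi,P_l\xi]-1=-\|W_l^T\xi\|^2$. Thus $F_l$ agrees with layer $l$ on real unit vectors. For every complex $\xi$,

$$\|F_l(\xi)\|^2\le\exp\big(t_l(\|P_l\xi\|^2-1)+t_l\|W_l^T\xi\|^2\big)=\exp\big(t_l(\|\xi\|^2-1)\big).\tag{9}$$

The map $\Phi=F_L\circ\dots\circ F_0$ is entire on $\mathbb C^d$ and real on $\mathbb R^d$. It satisfies $\Phi(v)=\phi(\Delta v)$ for real unit $v$.

*Step 2: a bound on a larger ball.* Put $\zeta_{-1}=1/U_L$ and $\zeta_l=e^{t_l\zeta_{l-1}}-1$. For $x>0$,

$$\frac1{e^x-1}=\frac12\coth\frac x2-\frac12\ge\frac1x-\frac12.$$

With $T_{-1}=1$, this gives $T_l/\zeta_l\ge T_{l-1}/\zeta_{l-1}-T_l/2$. Summing over $0\le l\le L$ gives $T_L/\zeta_L\ge U_L/2$, so $\zeta_L\le2$. By (9),

$$\|\Phi(\xi)\|^2\le1+\zeta_L\le3\qquad\text{whenever }\|\xi\|\le\rho:=\sqrt{1+1/U_L}.$$

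*Step 3: Babenko's summation [9].* Expand $\Phi=\sum_{k\ge0}\Phi_k$ into homogeneous polynomials, and set

$$Q=\sum_{k<m}\big(1-\rho^{2(k-m)}\big)\Phi_k.$$

The Poisson kernel $\chi(\theta)=\sum_{j\in\mathbb Z}\rho^{-|j|}e^{\mathrm ij\theta}$ is positive and has mean 1. Termwise integration gives

$$\frac{\rho^{-m}}{2\pi}\int_0^{2\pi}\Phi(\rho e^{\mathrm i\theta}v)\,e^{-\mathrm im\theta}\chi(\theta)\,d\theta=\sum_{k\ge0}\rho^{\,k-m-|k-m|}\Phi_k(v)=\Phi(v)-Q(v).$$

Therefore $\|\Phi(v)-Q(v)\|^2\le3\rho^{-2m}$. The lemma follows from $\log(1+1/U_L)\ge1/(1+U_L)$. ∎

**The samples.** Let $d=\lceil16\log n\rceil$, so that $d\le18\log n$. Draw $v_1,\dots,v_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $i\ne j$, Hoeffding's inequality gives

$$\mathbb P\big(\langle v_i,v_j\rangle>\tfrac12\big)\le e^{-d/8}\le n^{-2}.$$

By a union bound, some outcome has $\|v_i-v_j\|\ge1$ for all $i\ne j$. Fix it and set $x_i=\Delta v_i$.

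**The labels.** Let $m=\lfloor d/250\rfloor+1$, so that $m\ge(\log n)/16$. Let $V\subseteq\mathbb R^n$ consist of the values at $v_1,\dots,v_n$ of real polynomials of degree less than $m$. Let $\Pi$ be the orthogonal projector onto $V$. On the cube these polynomials may be taken multilinear, so

$$\dim V\le\sum_{j\le d/250}\binom dj\le(250e)^{d/250}\le\sqrt n.$$

The last step uses $18\log(250e)/250<1/2$.

Every balanced labeling has $\Gamma_{ij}=\mathbb 1\{y_i=y_j\}-1/\tau$. Hence

$$\operatorname{Tr}\Gamma=n\Big(1-\frac1\tau\Big),\qquad\|\Gamma\|_{\rm op}=\frac n\tau,\qquad\mathcal H^*=\frac{n^2}\tau\Big(1-\frac1\tau\Big)\ge\frac{n^2}{2\tau}.\tag{10}$$

For a uniformly random balanced labeling, symmetry and $\Gamma\mathbf 1=0$ give $\mathbb E\Gamma=\frac{\operatorname{Tr}\Gamma}{n-1}(I-\frac1n\mathbf 1\mathbf 1^T)$. Since $\mathbf 1\in V$, some balanced labeling satisfies

$$\operatorname{Tr}(\Gamma\Pi)\le\frac{\dim V-1}{n-1}\operatorname{Tr}\Gamma\le\frac{\operatorname{Tr}\Gamma}{\sqrt n}.$$

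Fix this labeling. The dataset does not depend on the network or its bandwidths.

**The first bound.** The data have diameter at most $2\Delta$, so $1-K_0(i,j)\le2T_0$ for every $W_0$. Lemma 2 gives $1-K_L(i,j)\le2T_L$. By (1), $\mathcal H_L\le2T_L\mathcal H^*$.

**The second bound.** Let $R$ have rows $r_{L,i}$. Then $\|R\|_{\rm op}^2\le n$ and $\mathcal H_L=\|\Gamma^{1/2}R\|_{\rm HS}^2$. Take $Q$ from Lemma 5. The operator with rows $Q(v_i)$ has range in $V$, so

$$\|(I-\Pi)R\|_{\rm HS}^2\le\sum_i\|r_{L,i}-Q(v_i)\|^2\le3n\,e^{-m/(1+U_L)}.$$

Splitting $R=\Pi R+(I-\Pi)R$ and using (10),

$$\begin{aligned}\mathcal H_L&\le2\operatorname{Tr}(\Gamma\Pi)\,\|R\|_{\rm op}^2+2\|\Gamma\|_{\rm op}\|(I-\Pi)R\|_{\rm HS}^2\\&\le\Big(\frac{2\tau}{\sqrt n}+12\,e^{-m/(1+U_L)}\Big)\mathcal H^*.\end{aligned}$$

Since $m\ge(\log n)/16$, the theorem follows. ∎

## Appendix E: Proofs of Propositions 4 and 5

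**Proof of Proposition 4.** Merge repeated samples by adding the corresponding rows and columns of $\Gamma$. The result is positive semidefinite, with zero row sums and positive trace. With $W_0=I$ we now have $K_0\succ0$, and $\mathcal H^{\sup}=\sup_{G\succeq0}h(G)$.

Let $\mathcal P$ be the cone of positive definite matrices. By continuity, convexity and density, $h(\mathcal P)$ is an interval with supremum $\mathcal H^{\sup}$. It is nondegenerate because $h(wI)=(1-e^{-w})\operatorname{Tr}\Gamma$ increases strictly in $w$.

Call a set $\mathcal C\subset\mathcal P$ *$l$-free* if $G'\preceq t_l\mathcal K(G)$ for all $G,G'\in\mathcal C$. Since $\mathcal K$ maps $\mathcal P$ continuously into itself, every compact subset of $\mathcal P$ is $l$-free once $t_l$ is large enough.

We first choose $G^{(0)},G^{(1)}\in\mathcal P$ with $h(G^{(0)})<h(G^{(1)})<\mathcal H^{\sup}$, such that $G^{(0)}\preceq t_1K_0$ and the segment between them is 1-free.

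- For the first claim, take $wI$ and $w'I$ with $w$ small and $w<w'\le t_1(1-e^{-w})$. This is possible because $t_1>1$. The segment is 1-free because $\mathcal K(sI)\succeq(1-e^{-s})I$.
- For the second claim, take any two matrices with increasing values in $(h_0,\mathcal H^{\sup})$. The remaining requirements hold once $\sigma_1$ is small enough.

Extend these to a sequence $G^{(k)}\in\mathcal P$ with $h(G^{(k)})$ increasing strictly to $\mathcal H^{\sup}$. Let $\mathcal C_k$ be the polygonal path through $G^{(0)},\dots,G^{(k)}$. Choose $1=l_1<l_2<\cdots$ so that $\mathcal C_k$ is $l_k$-free.

Set $G_{l_k}=G^{(k-1)}$. For $l_k<l<l_{k+1}$, use the intermediate value theorem to choose $G_l\in\mathcal C_k$ with strictly increasing values in $(h(G^{(k-1)}),h(G^{(k)}))$. If $l\ge2$ and $l_k\le l<l_{k+1}$, then $G_{l-1},G_l\in\mathcal C_k$ and $t_l\ge t_{l_k}$. So every layer is feasible, and Lemma 1 supplies the weights. ∎

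**Proof of Proposition 5.** Here $W_0=\pm1$ and $K_0(i,j)=e^{-2(i-j)^2}$, so $\|K_0\|_{\rm op}\le2$. The matrix $G_1\preceq t_1K_0$ has rank at most $q$, and hence $\operatorname{Tr}G_1\le2qt_1$. Therefore

$$\sum_{i,j}(1-K_1(i,j))\le\frac12\sum_{i,j}\|z_{1,i}-z_{1,j}\|^2\le n\operatorname{Tr}G_1\le2nqt_1.$$

We have $|\Gamma_{ij}|=1/\tau$ on $\mathcal S^c$. Lemma 2 and (1) thus give $\mathcal H_L\le2nq\,t_1\cdots t_L/\tau$. Dividing by $\mathcal H^*\ge n^2/(2\tau)$ finishes the proof. ∎
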